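\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\digits}{\{0,1,2,3\}}
\newcommand{\bow}{\mathit{bow}}

\title{A Short Proof That Generalized Rewriting Rules\\
Generate All Unique Sink Orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unique Sink Orientations (USOs) of cubes are a combinatorial model for several
optimization problems. Borzechowski, Doolittle and Weber introduced
\emph{generalized rewriting rules} for USOs and proved that they are universal:
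starting from the two $1$-dimensional USOs, every USO of positive dimension is
obtained by repeatedly applying such rules to one fixed $2$-dimensional USO.
Their proof passes through the Szab\'o--Welzl condition, a bijection with cube
tilings, a correctness lemma for rewriting, and an operation called the partial
swap. We prove the same theorem without any of these, directly from the
definition of an USO. Counting the sinks of a face and of two of its opposite
facets gives three linear equations. The proof needs one more, which is the sum
of two of them minus the third. The same count shows that every generalized
rewriting rule maps USOs to USOs.
\end{abstract}

\section{Introduction}

An orientation of the edges of a hypercube is a Unique Sink Orientation (USO)
if each face has exactly one vertex with no outgoing edge inside that face.
Figure~\ref{fig:bow} shows a $2$-dimensional example, the \emph{bow}.

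\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.7]
\node (a) at (0,0) {$01$};
\node (b) at (1,0) {$20$};
\node (c) at (0,1) {$03$};
\node (d) at (1,1) {$22$};
\draw[very thick,->] (b) -- (a);
\draw[very thick,->] (a) -- (c);
\draw[very thick,->] (d) -- (b);
\draw[very thick,->] (d) -- (c);
\end{tikzpicture}
\caption{The bow, with dimension $1$ drawn horizontally. The strings are
explained in Section~\ref{sec:cubes}.}
\label{fig:bow}
\end{figure}

Szab\'o and Welzl~\cite{SW} began the study of USOs as abstract objects. They
arise from linear complementarity problems with P-matrices~\cite{StW} and from
linear programs~\cite{GS}. To test a conjecture about USOs or to prove a lower
bound for finding the sink, one needs ways of building them.

\paragraph{Known Construction Methods.}
Two classical methods are the product construction of Schurr and
Szab\'o~\cite{SS} and the phase flips of Schurr~\cite{Schurr}. Borzechowski,
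Doolittle and Weber~\cite{BDW} added a further one, which extends a technique of
Lagarias and Shor~\cite{LS} for cube tilings. They write an USO as a set of
strings over $\digits$. A \emph{generalized rewriting rule} replaces one digit
of each string by all members of a prescribed set. Their main
result~\cite[Theorem~24]{BDW} is that these rules are \emph{universal}: all USOs
of positive dimension can be reached from the $1$-dimensional ones by rewriting
the bow, each time with parts of USOs reached before.

The original proof is the only one we know of. It sorts the strings of the
target USO by their last digit and deletes that digit, which gives four sets
$V_0,V_1,V_2,V_3$. The work lies in showing that each of
\[
V_0\cup V_1,\qquad V_2\cup V_3,\qquad V_0\cup V_3,\qquad V_1\cup V_2
\]
is a disjoint union and an USO. The first two are facets of the target. The
other two take several steps. The Szab\'o--Welzl condition, which characterizes
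USOs through pairs of vertices, identifies USOs with periodic cube
tilings~\cite[Theorem~6, Lemmas~12 and~13]{BDW}. This is used to prove that
simple rewriting rules preserve USOs~\cite[Lemma~17]{BDW}. One such rule gives
the \emph{partial swap}~\cite[Theorem~18]{BDW}, and the two remaining unions are
facets of the partially swapped target. Disjointness has a separate argument.

\paragraph{Results.}
We prove the universality theorem, with the same rules and the same starting
set, using no earlier result. Fix a face $f$ of the cube of one dimension less
than the target, and let $s_m$ be the number of sinks of $f$ in $V_m$. The
target has one sink in the lower copy of $f$, one in the upper copy, and one in
the face spanned by the two copies. These three facts read
\[
s_0+s_1=1,\qquad s_2+s_3=1,\qquad s_0+s_3=1.
\]
Hence $s_1+s_2=1+1-1=1$, and all four unions have exactly one sink in $f$.
Taking $f$ to be a vertex or an edge shows that the unions are disjoint and
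describe orientations. This replaces the whole chain of steps above. The same
three equations also reprove that every generalized rewriting rule maps USOs to
USOs~\cite[Lemma~22]{BDW}.

\paragraph{Remarks.}
The theorem, the encoding, the sets $V_m$ and the labelling of the bow are all
from~\cite{BDW}. Our contribution is the verification by counting sinks.
Comparing the sink of a face with the sinks of two opposite facets has been a
standard device since~\cite{SW}, and $V_0\cup V_3$ is an inherited orientation
in the sense of that paper. For cube tilings, a counterpart of the statement
about the four unions is known; see Kisielewicz~\cite[Section~2.2]{Kis20}. We
describe these connections in Section~\ref{sec:known}.

\paragraph{Paper Structure.}
Section~\ref{sec:background} restates the definition of an USO in terms of
strings. Section~\ref{sec:rules} defines the rewriting rules and proves their
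correctness. Section~\ref{sec:universality} proves universality, and the only
statement it uses from the earlier sections is Observation~\ref{obs:count}.
Section~\ref{sec:known} relates the proof to earlier work, and
Section~\ref{sec:open} lists two questions.

\section{Background}\label{sec:background}

\subsection{Hypercubes and Orientations}\label{sec:cubes}

Let $[k]=\{1,\dots,k\}$. The cube $Q_k$ has vertex set $\{0,1\}^k$, and an
\emph{$i$-edge} joins two vertices that differ only in coordinate $i$. A
\emph{face} is given by a string $f\in\{0,1,*\}^k$. It is the subgraph induced
by the vertices that agree with $f$ wherever $f_i\neq *$. In particular,
vertices and edges are faces. Juxtaposition of strings denotes concatenation.

As in~\cite{BDW}, we \emph{encode} an orientation of $Q_k$ by a set of $2^k$
strings in $\digits^k$, one for each vertex. The $i$-th digit of the string of a
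vertex $x$ records $x_i$ and the direction of the $i$-edge at $x$:
\begin{center}
\begin{tabular}{l|c|c|c|c}
$i$-th digit & $0$ & $1$ & $2$ & $3$\\ \hline
$x_i$ & $0$ & $0$ & $1$ & $1$\\
$i$-edge at $x$ & incoming & outgoing & outgoing & incoming
\end{tabular}
\end{center}
We identify an orientation with its encoding. A subset of the encoding is a
\emph{partial orientation}: it describes the edges incident to some set of
vertices.

\subsection{Unique Sink Orientations}

\begin{definition}\label{def:uso}
A \emph{$k$-dimensional USO} is an orientation of $Q_k$ in which every face has
exactly one sink, that is, exactly one vertex at which all edges of the face are
incoming.
\end{definition}

By the table, we can tell from the string of a vertex alone whether it is a sink
of a given face. We apply the same test to arbitrary strings.

\begin{definition}\label{def:sink}
Let
\[
D(0)=\{0,1\},\qquad D(1)=\{2,3\},\qquad D(*)=\{0,3\}.
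\]
A string $v\in\digits^k$ is a \emph{sink of} the face $f\in\{0,1,*\}^k$ if
$v_i\in D(f_i)$ for all $i\in[k]$. For $A\subseteq\digits^k$, we write
$\sigma_f(A)$ for the number of sinks of $f$ in $A$.
\end{definition}

A set of strings need not encode an orientation. The sink counts of vertices and
edges detect whether it does.

\begin{observation}\label{obs:count}
Two sets $A,B\subseteq\digits^k$ are disjoint and have an USO as their union if
and only if $\sigma_f(A)+\sigma_f(B)=1$ for every face $f$ of $Q_k$.
\end{observation}

\begin{proof}
The ``only if'' direction is Definition~\ref{def:uso}. For the converse, note
that each string $v$ is a sink of exactly one $0$-dimensional face, the vertex
$x$ with $x_i=\lfloor v_i/2\rfloor$. We say that $v$ sits at $x$. The equations
for the vertices state that $A$ and $B$ are disjoint and that exactly one string
of $A\cup B$ sits at each vertex. The equation for an $i$-edge states that
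exactly one of the two strings at its endpoints has an $i$-th digit meaning
``incoming''. Direct the edge towards that endpoint. The resulting orientation
is encoded by $A\cup B$, and by assumption it has exactly one sink in every face.
\end{proof}

\section{Rewriting Rules}\label{sec:rules}

We recall the rules of Borzechowski, Doolittle and Weber.

\begin{definition}[{\cite[Definition~21]{BDW}}]\label{def:rule}
A \emph{generalized rewriting rule} with $r$ labels consists of sets
$S^{(m)}_j\subseteq\digits^d$, for $m\in\digits$ and $j\in[r]$, such that for
all $j,j'\in[r]$,
\begin{itemize}
\item[(i)] $S^{(0)}_j$ and $S^{(2)}_{j'}$ are disjoint and their union is a
$d$-dimensional USO, and
\item[(ii)] $S^{(1)}_j$ and $S^{(3)}_{j'}$ are disjoint and their union is a
$d$-dimensional USO.
\end{itemize}
Let $K$ be a $k$-dimensional USO with a labelling $L\colon K\to[r]$.
\emph{Applying} the rule to $K$ in dimension $h\in[k]$ yields the set
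\[
T_h(K,L)=\bigl\{\,v_1\cdots v_{h-1}\,t\,v_{h+1}\cdots v_k
\;\big|\; v\in K,\ t\in S^{(v_h)}_{L(v)}\,\bigr\}.
\]
\end{definition}

The output is always an USO. Our proof of universality does not use this fact,
but counting sinks gives a direct proof of it too.

\begin{lemma}[{\cite[Lemma~22]{BDW}}]\label{lem:correct}
In the setting of Definition~\ref{def:rule}, the set $T_h(K,L)$ is a
$(k+d-1)$-dimensional USO.
\end{lemma}

\begin{proof}
Write a face of $Q_{k+d-1}$ as $pgq$, where $p$, $g$ and $q$ have lengths $h-1$,
$d$ and $k-h$. Call $v\in K$ \emph{relevant} if deleting its $h$-th digit leaves
a sink of $pq$. Let $s_m$ count the relevant strings with $v_h=m$. Each of the
faces $p0q$, $p1q$ and $p{*}q$ has one sink in $K$, so
$s_0+s_1=s_2+s_3=s_0+s_3=1$. Thus $(s_0,s_1,s_2,s_3)$ is $(1,0,1,0)$ or
$(0,1,0,1)$. There are therefore exactly two relevant strings, and by (i) or
(ii), the two sets used to rewrite them partition an USO.

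Replacing $v_h$ by $t$ produces a sink of $pgq$ if and only if $v$ is relevant
and $t$ is a sink of $g$. By the above, exactly one of the pairs $(v,t)$ in the
definition of $T_h(K,L)$ does so. Observation~\ref{obs:count}, applied to
$T_h(K,L)$ and the empty set, completes the proof.
\end{proof}

\section{Universality of the Construction}\label{sec:universality}

Let $\bow=\{01,20,03,22\}$ be the USO of Figure~\ref{fig:bow}.

\begin{theorem}[Universality, {\cite[Theorem~24]{BDW}}]\label{thm:main}
Begin with the two $1$-dimensional USOs $\{0,2\}$ and $\{1,3\}$. In each step,
obtain a further USO by applying to the bow a generalized rewriting rule whose
sets are partial orientations of USOs already obtained. Every USO of dimension
$n\geq1$ can be obtained in finitely many steps.
\end{theorem}

The theorem follows by induction from the next lemma, which raises the dimension
by one.

\begin{lemma}[{\cite[Lemma~25]{BDW}}]\label{lem:step}
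Label the bow by $L(03)=L(22)=1$ and $L(01)=L(20)=2$. For every USO $K$ of
dimension $n\geq2$, there is a generalized rewriting rule with two labels, whose
sets are partial orientations of $(n-1)$-dimensional USOs, such that
$T_1(\bow,L)=K$.
\end{lemma}

\begin{proof}
For each digit $m$, let $V_m=\{u\in\digits^{n-1}\mid um\in K\}$. Fix a face $f$
of $Q_{n-1}$ and put $s_m=\sigma_f(V_m)$. For $c\in\{0,1,*\}$, a string $um$ is a
sink of the face $fc$ if and only if $u$ is a sink of $f$ and $m\in D(c)$. Each
of the faces $f0$, $f1$ and $f{*}$ has exactly one sink in $K$, so
\begin{equation}\label{eq:three}
s_0+s_1=1,\qquad s_2+s_3=1,\qquad s_0+s_3=1.
\end{equation}
Adding the first two equations and subtracting the third gives $s_1+s_2=1$. Thus
$s_a+s_b=1$ for all $a\in\{1,3\}$ and $b\in\{0,2\}$. As $f$ was arbitrary,
Observation~\ref{obs:count} shows that for all such $a$ and $b$, the sets $V_a$
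and $V_b$ are disjoint and their union is an $(n-1)$-dimensional USO.

This is exactly what conditions (i) and (ii) require of the sets
\[
S^{(0)}_1=S^{(1)}_1=V_3,\qquad
S^{(0)}_2=S^{(1)}_2=V_1,\qquad
S^{(2)}_1=S^{(3)}_1=V_2,\qquad
S^{(2)}_2=S^{(3)}_2=V_0.
\]
It also shows that each of them is a partial orientation of an
$(n-1)$-dimensional USO. The rule replaces the first digits of $03$, $01$, $22$
and $20$ by the members of $V_3$, $V_1$, $V_2$ and $V_0$, respectively. Hence
$T_1(\bow,L)=\{um\mid m\in\digits,\ u\in V_m\}=K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both USOs of dimension $1$ are given. Once all USOs of dimension $n-1$ have been
obtained, Lemma~\ref{lem:step} yields each of the finitely many USOs of
dimension $n$ in one further step.
\end{proof}

\begin{example}
The USO $K=\{000,020,201,221,012,032,213,233\}$ splits into the sets below. The
last two rows list the sinks of two faces of $Q_2$.
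\begin{center}
\begin{tabular}{l|c|c|c|c}
 & $V_0$ & $V_1$ & $V_2$ & $V_3$\\ \hline
strings & $00,\ 02$ & $20,\ 22$ & $01,\ 03$ & $21,\ 23$\\
sinks of ${*}{*}$ & $00$ & none & $03$ & none\\
sinks of $1{*}$ & none & $20$ & none & $23$
\end{tabular}
\end{center}
For either face, a set of even index and a set of odd index together contain
exactly one sink.
\end{example}

\section{Relationship with Known Constructions}\label{sec:known}

This section explains how the count relates to earlier work. None of it is
needed for the proofs above.

\subsection{Facets, Inherited Orientations and Partial Swaps}

Each of the four unions in Lemma~\ref{lem:step} keeps one endpoint of every
$n$-edge of $K$. The unions $V_0\cup V_1$ and $V_2\cup V_3$ keep the lower and
the upper endpoints, so they are two opposite facets. The union $V_0\cup V_3$
keeps the heads, and is an inherited orientation~\cite[Lemma~3.1]{SW}. The union
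$V_1\cup V_2$ keeps the tails. Our subtraction expresses that the heads and the
tails together make up the two facets.

The partial swap in dimension $n$ exchanges the digits $1$ and $3$ in the last
position, which moves the heads into one facet and the tails into the other.
This is its role in~\cite{BDW}. The operation has other uses, for instance in
the study of phases~\cite{BW}, but it is not needed for universality.

\subsection{Unit Cube Tilings}

The faces of which a string is a sink form a box, that is, a product subset of
$\{0,1,*\}^k$. By Observation~\ref{obs:count}, a set of strings is an USO exactly
when its boxes partition $\{0,1,*\}^k$. Partitions into boxes are an established
tool for cube tilings; see Kisielewicz and Przes{\l}awski~\cite{KP}. Up to
renaming symbols, our boxes are the ones that
Kisielewicz~\cite[Proposition~2.3]{Kis26} obtains by intersecting a tiling with
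$\{1,2,3\}^k$.

In this language, \eqref{eq:three} says that the boxes of $V_0$ and those of
$V_2$ cover the same set of faces, while the boxes of $V_1$ and those of $V_3$
cover its complement. This matches the known fact that the parts of a cube
tiling code with complementary letters in one position have equivalent
projections~\cite[Section~2.2]{Kis20}. Such codes are defined by a condition on
pairs of strings, so importing that fact means translating from sinks to pairs
and back, which is the Szab\'o--Welzl condition. Reading the points of the boxes
as faces avoids the translation, since the partition is then the definition of
an USO.

\section{Open Questions}\label{sec:open}

Our proof does not settle the following two questions from~\cite{BDW}.

\paragraph{Multi-Dimensional Rewriting.}
One may want to replace several digits of a string at once. Do sink counts lead
to conditions on such rules that are easy to test and have interesting solutions?

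\paragraph{Enumerating All USOs.}
Lemma~\ref{lem:step} extracts a rule from an USO that is already known. Can the
valid rules be listed directly, fast enough to enumerate USOs efficiently?

\end{document}
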